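# Rank Thresholds for Matrix Multiplicative Weights in Quantum Zero-Sum Games: Convergence & Non-Squeezing

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Piliouras and Sim showed that in a quantum zero-sum game with a full-rank Nash equilibrium, *quantum replicator dynamics* conserve the relative entropy to the equilibrium and are Poincaré recurrent. We determine how far the rank must drop before convergence becomes possible. Consider games with two $n$-dimensional registers and a unique equilibrium, of ranks $r$ and $s$, and start from full-rank states. If $r^2+s^2\ge n^2$, the relative entropy cannot tend to zero on a nonempty open set of initial states. If $r^2+s^2<n^2$, there is a game in which it tends to zero from every initial state. For equal ranks, the threshold is therefore $n/\sqrt2$.

For *Matrix Multiplicative Weights Update* with a constant step-size, the threshold is $2n/3$. If both ranks exceed it, almost no orbit converges to the equilibrium, whatever the step-size. At rank $\lfloor 2n/3\rfloor$ there is a game in which the last iterate converges at a polynomial rate, from every initial state and for every small step-size. The continuous-time obstruction comes from Gromov's non-squeezing theorem.

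## 1 Introduction

Multiplicative weights solves zero-sum games on average, but the strategies it actually plays need not settle down. Around a fully mixed equilibrium, replicator dynamics are recurrent [PS14, MPP18], and the discrete-time algorithm drifts away [BP18, CP19]. In finite games, no mixed equilibrium is asymptotically stable under regularized learning in continuous time [FVL+20].

A parallel theory has been developed for quantum games, where strategies are density matrices. Jain and Watrous [JW09] proved that the time averages of Matrix Multiplicative Weights Update (MMWU) approximate an equilibrium. Jain, Piliouras and Sim [JPS22] studied its continuous-time limit, the quantum replicator dynamics. Assuming a full-rank equilibrium, they proved that the total relative entropy to it is conserved and that almost every orbit is recurrent. Lotidis, Mertikopoulos and Bambos [LMB23] extended recurrence to other regularizers. They also showed that only pure equilibria can be stable and attracting when initial states on the boundary are allowed.

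These results leave a gap between pure equilibria and full-rank ones, since the states produced by MMWU are never on the boundary. One might expect the non-convergence in [JPS22] to hold for every unique equilibrium that is not pure, as it does classically. We show that it holds exactly down to a constant fraction of full rank. The fraction is different in discrete and in continuous time.

**Contributions.** We consider games on two registers of dimension $n\ge2$ with a unique equilibrium of ranks $(r,s)$. Initial states have full rank.

- For MMWU with a constant step-size, the largest value of $\min(r,s)$ that permits convergence from a set of positive measure is $\lfloor 2n/3\rfloor$ (Section 3). At this rank we construct a game in which the relative entropy is $O(t^{-1/5})$ from every initial state, for all small step-sizes. No averaging or optimism is used.
- For quantum replicator dynamics, convergence in relative entropy from an open set is possible if and only if $r^2+s^2<n^2$ (Section 4). When it is possible, there is a game in which it holds from every initial state.
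- Consequently, for $n=10$ and all $n\ge25$, there is a game in which the replicator dynamics always converge to the equilibrium, while MMWU with any given constant step-size almost never does (Section 5).

The constructions rest on one effect. A direction that loses a constant amount per unit of time is suppressed exponentially in a classical game. In a quantum game, its coherences with the surviving directions still respond to payoffs, with strength of order $1/t$. Coupling these coherences to the opponent's mixed state gives an oscillator whose mass grows with time, so its energy decays. Reaching $n/\sqrt2$ requires a second kind of direction, which is a best response at equilibrium and is nevertheless driven out.

## 2 Preliminaries and Definitions

### 2.1 Quantum Theory

Fix $n\ge2$. Let $\mathsf H$ be the real space of Hermitian $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$ and norm $|\cdot|$. A *state* is a matrix $\rho\succeq0$ of trace one. We write $\Lambda(A)=e^A/\operatorname{Tr}e^A$. Operations on pairs of matrices are componentwise, and inner products of pairs are added. We often use the inequality $|G_{ij}|^2\le G_{ii}G_{jj}$ for $G\succeq0$.

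### 2.2 Quantum Game Theory

Alice and Bob choose states $\rho$ and $\sigma$, and Bob pays Alice
$$u(\rho,\sigma)=\langle R,\rho\otimes\sigma\rangle=\langle\rho,\Phi\sigma\rangle .$$
Hermitian payoff observables $R$ correspond bijectively to linear maps $\Phi:\mathsf H\to\mathsf H$. Adding a constant to $u$ changes neither the equilibria nor the dynamics, so we take the value of the game to be zero. Then $\rho$ is *optimal* if $\Phi^\dagger\rho\succeq0$, and $\sigma$ is optimal if $\Phi\sigma\preceq0$. The Nash equilibria are the pairs of optimal states.

Let $X^*=(\rho^*,\sigma^*)$ be an equilibrium of ranks $(r,s)$. We attach the following objects to it.

- $P_1,P_2$ are the projectors onto the supports of $\rho^*,\sigma^*$, and $Q_i=\mathbb 1-P_i$.
- The *slacks* are $N_1=-\Phi\sigma^*$ and $N_2=\Phi^\dagger\rho^*$. They satisfy $N_i\succeq0$ and $N_iP_i=0$.
- $V_i=\{Z\in\mathsf H: Z=P_iZP_i,\ \operatorname{Tr}Z=0\}$ and $O_i=\{W\in\mathsf H:P_iWP_i=0\}$.

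Thus $\dim V_1=r^2-1$ and $\dim O_1=n^2-r^2$. A symbol without its index denotes the pair or the product, as in $N=(N_1,N_2)$ and $V=V_1\times V_2$. The equilibrium is *strictly complementary* if $N_i$ and $Q_i$ have the same range for both players.

**Definition 1.** The equilibrium is *flat* if $\langle Z,\Phi Z'\rangle=0$ for all $Z\in V_1$ and $Z'\in V_2$.

**Lemma 1.** *The following statements, and their versions with the players exchanged, hold.*

*(a) Suppose that $X^*$ is the unique equilibrium. If $Z\in V_1$ and $N_2+\varepsilon\Phi^\dagger Z\succeq0$ for some $\varepsilon>0$, then $Z=0$. In particular, $Z=0$ if $\Phi^\dagger Z$ is positive semidefinite or is supported on the range of $N_2$.*

*(b) If $X^*$ is flat, then $\Phi^\dagger V_1\subseteq O_2$.*

*Proof.* (a) The inequality persists when $\varepsilon$ decreases. For small $\varepsilon$, the matrix $\rho^*+\varepsilon Z$ is therefore an optimal state.

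(b) For $Z\in V_1$, the matrix $\Phi^\dagger Z$ is orthogonal to $V_2$, and $\langle\sigma^*,\Phi^\dagger Z\rangle=-\langle N_1,Z\rangle=0$. Together, $V_2$ and $\sigma^*$ span the matrices supported on $P_2$. ∎

### 2.3 Information Theory

Let $S(\rho)=-\operatorname{Tr}\rho\log\rho$ and $S(\rho'\|\rho)=\operatorname{Tr}\rho'(\log\rho'-\log\rho)$. For $X=(\rho,\sigma)$ put
$$D=S(\rho^*\|\rho)+S(\sigma^*\|\sigma).$$
Pinsker's inequality gives $|X-X^*|^2\le2D$. If $X=\Lambda(Y)$ with $Y=(A,B)$, then
$$D(Y)=\log\operatorname{Tr}e^A+\log\operatorname{Tr}e^B-\langle X^*,Y\rangle-S(\rho^*)-S(\sigma^*).$$
This is a smooth convex function with gradient $X-X^*$.

**Fact 1 (Kubo–Mori formula).** Let $\rho=\Lambda(A)$ have eigenvalues $x_i$, and let $\ell(a,b)=\int_0^1a^\theta b^{1-\theta}d\theta$. In an eigenbasis of $\rho$, the Hessian $H_\rho$ of $\log\operatorname{Tr}e^A$ is
$$(H_\rho W)_{ij}=\ell(x_i,x_j)W_{ij}-\langle\rho,W\rangle\rho_{ij}.$$

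Since $\ell(a,b)\le(a+b)/2$, it follows that
$$0\le\langle W,H_\rho W\rangle\le\sum_{i,j}\ell(x_i,x_j)|W_{ij}|^2\le\langle W^2,\rho\rangle. \tag{1}$$
For $0<a\le1$ and $\gamma>0$, the bounds $a\le a^\theta\le1$ give
$$\frac a{1+\gamma}\le\ell(a,e^{-\gamma})\le\min(1,1/\gamma). \tag{2}$$

### 2.4 Dynamical Systems

**The dynamics.** The map $M(\rho,\sigma)=(\Phi\sigma,-\Phi^\dagger\rho)$ is skew-symmetric, and $MX^*=-N$. With $X=\Lambda(Y)$, MMWU with step-size $\mu>0$ and the quantum replicator dynamics are, respectively,
$$Y_{t+1}=Y_t+\mu MX_t\qquad\text{and}\qquad\dot Y=MX .$$
An *initial state* is any pair of full-rank states. It determines the whole orbit of states. Measure always means Lebesgue measure.

Along the replicator dynamics, for any equilibrium,
$$\dot D=\langle X-X^*,MX\rangle=-\langle N,X\rangle\le0. \tag{3}$$
A full-rank equilibrium has $N=0$, and (3) is then the conservation law of [JPS22].

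**Non-squeezing.** We use the following classical theorem.

**Theorem 1 (Gromov [Gro85]).** *Let $(q_1,p_1,\dots,q_m,p_m)$ be canonical coordinates on $\mathbb R^{2m}$. If a symplectic embedding maps a ball of radius $a$ into a cylinder $\{(q_1-c)^2+(p_1-c')^2\le b^2\}$, then $a\le b$.*

It applies in particular to the time-$t$ maps of a smooth, complete, time-dependent Hamiltonian system.

## 3 MMWU in Quantum Zero-Sum Games

In discrete time, the relevant condition on the ranks is
$$r^2-1\le2s(n-s)\qquad\text{and}\qquad s^2-1\le2r(n-r). \tag{4}$$

**Theorem 2.**

*(a) Suppose that a game has a unique equilibrium, of ranks $r,s\ge n/2$. If for some $\mu>0$ MMWU converges to it from a set of initial states of positive measure, then (4) holds.*

*(b) Suppose that $1\le r,s\le n$ satisfy (4). There are a game with a unique equilibrium of ranks $(r,s)$ and a number $\mu_0=\mu_0(n)>0$ such that, for every $\mu\le\mu_0$ and every initial state, MMWU satisfies $D_t=O(t^{-1/5})$.*

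Throughout, constants in $O(\cdot)$ and the meaning of "large $t$" may depend on the game, the step-size and the initial state. The letter $C$ denotes constants that depend only on $n$.

**Corollary 1.** *Among unique equilibria to which constant-step MMWU converges from a set of positive measure, the maximum of $\min(r,s)$ is $\lfloor2n/3\rfloor$.*

*Proof.* The ranks $r=s=\lfloor2n/3\rfloor$ satisfy (4). If $m=\min(r,s)>2n/3$, then $m\ge2$, and (4) gives $m(3m-2n)\le1$. This is impossible. ∎

### 3.1 The Obstruction

**Volume expansion.** Following the method of Cheung and Piliouras [CP19], we compare the expansion of volume with the room available to the scores $Y_t$. Put $\Gamma_t=H_{\rho_t}^{1/2}\,\Phi\,H_{\sigma_t}^{1/2}$, and let $\|\cdot\|$ be the operator norm.

**Lemma 2.** *In every game and for every $\mu>0$, almost every orbit of MMWU satisfies $\liminf_{t\to\infty}t\|\Gamma_t\|^2<\infty$.*

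The order $1/t$ in this bound is fine enough to detect best responses that are not played at equilibrium.

**Lemma 3.** *Suppose that an orbit with $\liminf t\|\Gamma_t\|^2<\infty$ converges to an equilibrium $X^*$. Let $K_2$ be the projector onto $\ker\sigma^*\cap\ker N_2$. Then $X^*$ is flat, and $P_2(\Phi^\dagger Z)K_2=0$ for all $Z\in V_1$.*

*Proof of Theorem 2(a).* By Lemma 2, some convergent orbit satisfies the hypothesis of Lemma 3. Split Bob's register into the ranges of $P_2,K_2,N_2$, of dimensions $s,a,b$. Then $a+b=n-s\le s$.

For $Z\in V_1$, the blocks $(1,1)$ and $(1,2)$ of $\Phi^\dagger Z$ vanish, by Lemmas 3 and 1(b). If the blocks $(1,3)$, $(2,2)$ and $(2,3)$ also vanish, then $Z=0$ by Lemma 1(a). Counting real dimensions,
$$r^2-1\le2sb+a^2+2ab\le2sb+2a(a+b)\le2s(n-s).$$
The other inequality is symmetric. ∎

### 3.2 The Construction

**Definition 2 (Exchange game).** Let $P_1,P_2$ project onto the first $r$ and the first $s$ coordinates, and define $Q_i,V_i,O_i$ from them as above. Choose projectors $N_i\preceq Q_i$ and subspaces $L_i\subseteq O_i$ orthogonal to $N_i$, with
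$$\dim L_1=s^2-1,\qquad\dim L_2=r^2-1 .$$
Choose linear isometries $U_1:V_2\to L_1$ and $U_2:V_1\to L_2$, and extend them by zero on the orthogonal complements. The payoff is
$$u(\rho,\sigma)=\langle\rho,U_1\sigma\rangle-\langle U_2\rho,\sigma\rangle-\langle N_1,\rho\rangle\operatorname{Tr}\sigma+\langle N_2,\sigma\rangle\operatorname{Tr}\rho .$$
Player $i$ is of *type I* if $N_i=Q_i$ and every $W\in L_i$ is off-diagonal, that is, $W=P_iWQ_i+Q_iWP_i$.

The pair $X^*=(P_1/r,P_2/s)$ is an equilibrium with value zero and slacks $N_1,N_2$. Alice's off-diagonal matrices form a space of dimension $2r(n-r)$. Hence (4) says exactly that both players can be chosen of type I. The equilibrium is then unique (Lemma 10).

Put $U(\rho,\sigma)=(U_1\sigma,U_2\rho)$. Up to multiples of the identity, $MX$ equals
$$v(X)=UX-U^\dagger X-N .$$
In exchange games we let the scores evolve with $v(X)$ in place of $MX$. We also add multiples of the identity to the initial scores so that $\langle P_1,A_0\rangle=\langle P_2,B_0\rangle=0$. Neither change affects the states. Define
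$$q_t=\langle Q,X_t\rangle,\qquad w(Y)=\langle Y,UY\rangle,\qquad w_t=w(Y_t).$$

**Dissipation.** Each discrete step adds relative entropy through its second-order term. The next lemma shows that this gain is small.

**Lemma 4.** *There is a constant $C_0=C_0(n)$ such that, if both players are of type I and $\mu\le1$, then for large $t$,*
$$D_{t+1}\le(1+C_0\mu/t)\,D_t-(1-C_0\mu)\,\mu q_t .$$

**Equipartition.** The loss $\mu q_t$ can be tiny at a given step. Up to a telescoping term, however, it is at least of order $D_t/t$.

**Lemma 5.** *If both players are of type I, $\mu\le1$ and $D_t=O(t^{1/10})$, then $w_t=O(t^{13/20})$ and, for large $t$,*
$$(1-\mu)D_t\le\frac{w_{t+1}-w_t}{\mu}+(4+3\mu)\,\mu t\,q_t+O(1/t).$$

*Proof of Theorem 2(b).* Take both players of type I, and put $\kappa=(1-C_0\mu)/(4+3\mu)$. Choose $\mu_0\le1$ so that all $\mu\le\mu_0$ satisfy
$$C_0\mu\le\tfrac1{10},\qquad\kappa(1-\mu)-C_0\mu\ge\tfrac15 .$$
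Lemma 4 gives $D_t=O(t^{1/10})$, so Lemma 5 applies. Combining the two lemmas,
$$D_{t+1}\le\Big(1-\frac1{5t}\Big)D_t+\frac{\kappa(w_{t+1}-w_t)}{\mu t}+O(t^{-2}).$$
Let $E_t=\max\{0,\ D_t-\kappa w_t/(\mu t)\}$. Since $w_t=O(t^{13/20})$,
$$E_{t+1}\le\Big(1-\frac1{5t}\Big)E_t+O(t^{-27/20}).$$
Therefore $(t+1)^{1/5}E_{t+1}\le t^{1/5}E_t+O(t^{-23/20})$. The errors are summable, so $E_t=O(t^{-1/5})$. Finally, $D_t\le E_t+O(t^{-7/20})$. ∎

Lemmas 2–5 are proved in Appendix C.

## 4 Replicator Dynamics in Quantum Zero-Sum Games

The flow preserves volume, so the obstruction of Section 3 disappears, and equilibria of higher rank become reachable.

**Theorem 3.** *For $1\le r,s\le n$, the following are equivalent for quantum replicator dynamics.*

*(a) $r^2+s^2<n^2$.*

*(b) Some game has an equilibrium of ranks $(r,s)$ such that $D(t)\to0$ from every initial state.*

*(c) Some game has a unique equilibrium, of ranks $(r,s)$, such that $D(t)\to0$ from a nonempty open set of initial states.*

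In particular, the largest possible value of $\min(r,s)$ in (b) or (c) is $\lfloor n/\sqrt2\rfloor$.

### 4.1 The Obstruction

**Non-squeezing.** Without a full-rank equilibrium, the scores can be unbounded. A set of scores can then shrink in the directions $V$ and keep its volume by stretching in other directions. So the volume argument of [JPS22] no longer excludes convergence. The symplectic structure still does, unless the equilibrium is flat.

**Lemma 6.** *If an equilibrium is not flat, every nonempty open set of initial states contains one with $\inf_{t\ge0}D(t)>0$.*

**Dimension count.** A flat equilibrium can be unique only if the opponent has enough matrix entries outside the support to pin it down.

**Lemma 7.** *If the equilibrium is unique and flat, and $N\ne0$, then $r^2+s^2<n^2$.*

### 4.2 The Construction

A type I player uses only the off-diagonal part of $O_i$. To match Lemma 7, we must be able to use all but two dimensions of $O_i$.

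**Definition 3.** Let $r\le n-2$. Let $K$ project onto the coordinates $r+1,\dots,n-1$, and put
$$J=e_1e_n^\dagger+e_ne_1^\dagger,\qquad F=\frac{K}{\operatorname{Tr}K}+\frac J2 .$$
In an exchange game, Alice is of *type II* if
$$N_1=e_ne_n^\dagger,\qquad K-J\in L_1\subseteq O_1\cap\{N_1,F\}^\perp .$$
The definition for Bob is the same, with $s$ in place of $r$.

Since $\langle K-J,F\rangle=0$, such a space $L_1$ exists in every dimension from $1$ to $n^2-r^2-2$. The states in the range of $K$ are best responses at equilibrium, so (3) does not penalize them. The matrix $K-J$ ties both their score and their accumulated weight to a coherence with the last coordinate, which is penalized.

**Lemma 8.** *In an exchange game in which each player is of type I or II, the replicator dynamics satisfy $D(t)\to0$ from every initial state.*

*Proof of Theorem 3.*

(a)⇒(b). We have $r<n$ and $s^2-1\le n^2-r^2-2$. If $s=1$ or $r=n-1$, then $s^2-1\le2r(n-r)$, and Alice can be of type I. Otherwise she can be of type II. The same holds for Bob. Now apply Lemma 8.

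(b)⇒(c). We only need uniqueness. Let $X'\ne X^*$ be another equilibrium, and start from $(1-\varepsilon)X'+\varepsilon(\mathbb 1/n,\mathbb 1/n)$. The initial relative entropy from $X'$ tends to zero with $\varepsilon$, and by (3) it never increases. By Pinsker's inequality the orbit stays close to $X'$, which contradicts (b).

(c)⇒(a). The equilibrium is flat by Lemma 6. If $N=0$, then $D$ is constant by (3), and it is positive at every initial state other than $X^*$. Hence $N\ne0$, and Lemma 7 applies. ∎

Lemmas 6–8 are proved in Appendix D.

**Remark 1.** The unplayed best responses are necessary. Suppose that the equilibrium in (c) is strictly complementary. By Lemmas 6 and 1, the off-diagonal block of $\Phi^\dagger Z$ determines $Z\in V_1$, and similarly for Bob. Thus (4) holds. Every game that satisfies (c) with $\min(r,s)>2n/3$ therefore violates strict complementarity.

## 5 Examples

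**A qutrit game.** Let $\lambda_1,\dots,\lambda_8$ be the Gell-Mann matrices and let $\Pi=\operatorname{diag}(0,0,1)$. The observable
$$R=\frac12\sum_{a=1}^3(\lambda_{a+3}\otimes\lambda_a-\lambda_a\otimes\lambda_{a+3})-\Pi\otimes\mathbb 1+\mathbb 1\otimes\Pi$$
defines an exchange game with two players of type I. Its unique equilibrium is $\rho^*=\sigma^*=\operatorname{diag}(\frac12,\frac12,0)$. The replicator dynamics, and MMWU with a small constant step-size, converge to it from every initial state. So one zero eigenvalue per player can already replace recurrence by global convergence to a mixed equilibrium.

**The gap between the thresholds.** The largest attainable values of $\min(r,s)$ are as follows.

| $n$ | 3 | 4 | 8 | 10 | 16 | 64 |
|---|---|---|---|---|---|---|
| MMWU, $\lfloor2n/3\rfloor$ | 2 | 2 | 5 | 6 | 10 | 42 |
| Replicator, $\lfloor n/\sqrt2\rfloor$ | 2 | 2 | 5 | 7 | 11 | 45 |

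**Corollary 2.** *For $n=10$ and for every $n\ge25$, there is a game with a unique equilibrium and the following two properties. The replicator dynamics converge to the equilibrium from every initial state. For each $\mu>0$, MMWU converges to it only from a set of measure zero.*

*Proof.* The interval $(2n/3,n/\sqrt2)$ contains $7$ when $n=10$, and has length greater than one when $n\ge25$. Take $r=s$ to be an integer in it, and apply Theorem 3 and Corollary 1. ∎

**Classical games.** The proofs of Lemmas 1–3 and 6 also apply when all matrices are restricted to be diagonal. A unique equilibrium of a matrix game is strictly complementary, by the Goldman–Tucker theorem. If it is flat, Lemma 1 then forces $r=s=1$. Both thresholds thus collapse to one in the classical setting.

## 6 Conclusion

For games with a unique equilibrium, we found the exact rank down to which the non-convergence of [JPS22] extends. For equal ranks it is $n/\sqrt2$ for the replicator dynamics and $2n/3$ for constant-step MMWU. The matching examples are necessarily flat, and we make no claim that their behavior survives arbitrary perturbations of the payoff.

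Two questions remain open.

- Our continuous-time obstruction concerns convergence in relative entropy from open sets. Does it also hold for convergence in norm from sets of positive measure?
- What is the threshold for the decreasing step-sizes $\mu_t\approx t^{-a}$ simulated in [JPS22]?

## Appendix A. Additional Related Work

**Stability in quantum games.** Our examples are consistent with the theorem of [LMB23] that only pure equilibria are stable and attracting. That definition of attraction includes rank-deficient initial states with the same support as the equilibrium, and their flow preserves supports. In an exchange game the payoff vanishes on all such pairs, so they are stationary. Their sufficient condition for attraction, variational stability, fails in our mixed examples for the same reason.

**Last iterates.** Optimistic variants of MMWU were studied in [VVM+25]. The closest mechanism to ours appears in [SVX26]. There, an eigenvector tilt of order $1/t$ slows the convergence of optimistic MMWU to a pure equilibrium of a qubit game. We use the same slow response of eigenvectors to make the unmodified algorithm converge to a mixed equilibrium.

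**Methods.** The Hamiltonian form of zero-sum learning is developed in [Hof96, BP19], and volume expansion in [CP19]. Counting block dimensions is standard in semidefinite programming [AHO97, Pat98]. The identity for $w$ below is a version of the virial identity of mechanics. Adding a cross term to an energy is a familiar device for systems with vanishing damping, as in [SBC16].

## Appendix B. Additional Preliminaries on Exchange Games

Let $\Pi_V,\Pi_L$ be the orthogonal projections onto $V,L$. Put $\xi=\Pi_VY$ and $\eta=\Pi_LY$. Let $\tau$ be the elapsed time, which is $t$ for the flow and $\mu t$ for MMWU.

**Lemma 9.** *In an exchange game the following hold.*

*(a) $Y=\xi+\eta+Y^\circ-\tau N$, where $Y^\circ\in O$ is constant. In particular, $\langle X^*,Y\rangle=0$.*

*(b) The matrix $G=-\log\rho\succeq0$ equals $c\mathbb 1-A$, where $c=S(\rho^*\|\rho)+\log r$. Moreover $\operatorname{Tr}(P_1G)=rc$. The analogous statements hold for Bob, and $|\xi|\le C(1+D)$.*

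*(c) $|w|\le|\xi||\eta|$, and for every real $h$,*
$$w(Y+hv(X))-w(Y)=h\big(\langle\xi,X\rangle-\langle\eta,X\rangle\big)-h^2\langle UX,X\rangle. \tag{5}$$

*Parts (a) and (b) also hold on the segments between MMWU iterates, with $\tau$ interpolated linearly.*

*Proof.* The spaces $V,L$ and the vectors $N,(P_1,0),(0,P_2)$ are mutually orthogonal. Also $v(X)+N\in V\oplus L$. With the normalization of the initial scores, this gives (a).

Since $\langle\rho^*,A\rangle=0$, we have $S(\rho^*\|\rho)=\log\operatorname{Tr}e^A-\log r$. Alice's component of $\xi$ is $cP_1-P_1GP_1$. This gives (b).

Finally, $U^2=0$, $U^\dagger U=\Pi_V$ and $UU^\dagger=\Pi_L$. Hence $w=\langle\eta,U\xi\rangle$, $U^\dagger v=\Pi_VX$ and $Uv=-\Pi_LX$. Expanding the quadratic form gives (5). ∎

**Lemma 10.** *If each player is of type I or II, the equilibrium is unique.*

*Proof.* Let $\rho$ be optimal, so that
$$\Phi^\dagger\rho=U_1^\dagger\rho-U_2\rho+N_2-\langle N_1,\rho\rangle\mathbb 1\succeq0 .$$
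The compression to $P_2$ is $U_1^\dagger\rho-\langle N_1,\rho\rangle P_2$, and $U_1^\dagger\rho$ is traceless. Hence $\langle N_1,\rho\rangle=0$ and $U_1^\dagger\rho=0$. For type I, this shows that $\rho$ is supported on $P_1$. For type II, the last row of $\rho$ vanishes and $\rho\perp L_1$. So $\langle K,\rho\rangle=\langle J,\rho\rangle=0$, with the same conclusion.

Next, $W=U_2\rho\in L_2$ satisfies $N_2-W\succeq0$. Since $P_2WP_2=0$, we get $P_2W=0$. If Bob is of type I, then $W=0$. If he is of type II, then $\langle J,W\rangle=0$, and $W\perp F$ gives $\langle K,W\rangle=0$. Positivity now forces $KW=0$, and $W\perp N_2$ gives $W=0$.

Thus $\rho\perp V_1$, and so $\rho=P_1/r$. The argument for Bob is symmetric. ∎

## Appendix C. Proofs from Section 3

### C.1 Proof of Lemma 2

Let $T(Y)=Y+\mu M\Lambda(Y)$, acting on a space of dimension $d=2n^2$.

The map $T$ is injective. Indeed, if $T(Y)=T(Y')$, then $Y-Y'=-\mu M(X-X')$, so $\langle Y-Y',X-X'\rangle=0$. This inner product is the sum of the relative entropies between $X$ and $X'$ in both directions. Hence $X=X'$, and then $Y=Y'$.

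Let $H=H_\rho\oplus H_\sigma$. The Jacobian determinant of $T$ is
$$\det(I+\mu MH)=\det(I+\mu H^{1/2}MH^{1/2})=\det(I+\mu^2\Gamma^\dagger\Gamma)\ge1+\mu^2\|\Gamma\|^2 .$$
Put $\Delta_t(Y_0)=\prod_{j<t}(1+\mu^2\|\Gamma_j\|^2)$. The increments of $Y$ are bounded, so for any ball $\mathcal B$,
$$\int_{\mathcal B}\Delta_t\le\operatorname{vol}(T^t\mathcal B)=O(t^d).$$
Therefore $\sum_tt^{-d-2}\Delta_t$ is finite almost everywhere, and $\log\Delta_t=O(\log t)$ for almost every $Y_0$. If $t\|\Gamma_t\|^2\to\infty$, we would instead have $\log\Delta_t/\log t\to\infty$.

Finally, the map from $Y_0$ to $\Lambda(Y_0)$ and the two traces of $Y_0$ is a diffeomorphism. By Fubini's theorem, the conclusion holds for almost every initial state. ∎

### C.2 Proof of Lemma 3

For traceless $Z$, put $\|Z\|_\rho^2=\sum_{i,j}|Z_{ij}|^2/\ell(x_i,x_j)$ in an eigenbasis of $\rho$. The matrix with entries $W_{ij}=Z_{ij}/\ell(x_i,x_j)$ satisfies $H_\rho W=Z$ and $|H_\rho^{1/2}W|=\|Z\|_\rho$. Consequently, for traceless $Z,Z'$,
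$$|\langle Z,\Phi Z'\rangle|\le\|\Gamma_t\|\,\|Z\|_{\rho_t}\|Z'\|_{\sigma_t}. \tag{6}$$

Let $P_1(t)$ and $P_2(t)$ be the spectral projectors for the $r$ largest eigenvalues of $\rho_t$ and the $s$ largest eigenvalues of $\sigma_t$. They converge to $P_1$ and $P_2$, and these eigenvalues stay bounded away from zero.

Since $\rho_t\to\rho^*$, we have $B_t/(\mu t)\to-N_2$. The largest eigenvalue of $-N_2$ is zero, so
$$-\frac{\log\sigma_t}{\mu t}\to N_2 .$$
Let $\Pi=P_2+K_2$ be the projector onto $\ker N_2$. It follows that the largest $\operatorname{rank}\Pi$ eigenvalues of $\sigma_t$ are $e^{-o(t)}$, and that their spectral projector $\Pi(t)$ converges to $\Pi$. Put $K_2(t)=\Pi(t)-P_2(t)$.

Fix $Z\in V_1$ and a traceless $Z'$ with $Z'=\Pi Z'\Pi$ and $K_2Z'K_2=0$. Define
$$Z_t=P_1(t)ZP_1(t)-c_tP_1(t),$$
$$Z'_t=\Pi(t)Z'\Pi(t)-K_2(t)Z'K_2(t)-c'_tP_2(t),$$
where $c_t,c'_t$ make the traces zero. Then $Z_t\to Z$ and $Z'_t\to Z'$. Also $\|Z_t\|_{\rho_t}=O(1)$.

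In an eigenbasis of $\sigma_t$, each nonzero entry of $Z'_t$ joins an eigenvalue bounded away from zero to one that is $e^{-o(t)}$. By (2), $\|Z'_t\|_{\sigma_t}^2=o(t)$. Apply (6) to $Z_t,Z'_t$ along a sequence on which $t\|\Gamma_t\|^2$ is bounded. This gives $\langle Z,\Phi Z'\rangle=0$.

Taking $Z'\in V_2$ proves flatness. Taking $Z'=P_2Z'K_2+K_2Z'P_2$ proves the second claim. ∎

### C.3 Proof of Lemma 4

We have $UX^*=0$, the space $L$ is off-diagonal, and $|\rho_{ij}|^2\le\rho_{ii}\rho_{jj}$. Writing $X_{\rm off}=PXQ+QXP$, we obtain
$$|UX|^2\le|X-X^*|^2\le\min(4,2D),\qquad|U^\dagger X|^2=|\Pi_LX|^2\le|X_{\rm off}|^2\le2q. \tag{7}$$

Put $v=v(X_t)$ and $Y^\theta=Y_t+\theta\mu v$ for $0\le\theta\le1$. Let $D^\theta,q^\theta$ be the values of $D,q$ at $Y^\theta$. Let $\|\cdot\|_\theta$ be the seminorm defined by the Hessian of $D$ there. Since $|v|\le C$ and $|\nabla D|\le2$, we have $D^\theta\le D_t+C$.

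*Off-diagonal directions.* We claim that, for large $t$ and every off-diagonal $W$,
$$\|W\|_\theta^2\le\frac{C(1+D_t)}{\mu t}|W|^2. \tag{8}$$
It suffices to treat Alice, whose index we drop. Let $G=-\log\rho$ at $Y^\theta$, with unit eigenvectors $z_j$ and eigenvalues $\gamma_j$. By Lemma 9, for large $t$,
$$QGQ\succeq\tfrac12\mu t\,Q,\qquad PGP\preceq C(1+D_t)P .$$
Since $Qz_j=z_j-Pz_j$,
$$\tfrac12\mu t\,|Qz_j|^2\le|G^{1/2}Qz_j|^2\le2\gamma_j+2|G^{1/2}Pz_j|^2\le2\gamma_j+C(1+D_t).$$
By (2), this gives $\ell(x_i,x_j)|Qz_j|^2\le C(1+D_t)/(\mu t)$. Also $|z_i^\dagger Wz_j|\le|W|(|Qz_i|+|Qz_j|)$. Substituting into (1) proves (8).

*The full step.* Let $m=\max_\theta\|v\|_\theta$. By (1), $\|Q\|_\theta^2\le q^\theta$ and $\|W\|_\theta\le|W|$ for all $W$. Together with (7) and (8), this yields
$$\|v\|_\theta\le C\sqrt{D_t/(\mu t)}+\sqrt{2q_t}+\sqrt{q^\theta}.$$
Cauchy–Schwarz for the Hessian gives
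$$|dq^\theta/d\theta|\le\mu\|Q\|_\theta\|v\|_\theta\le\mu m\sqrt{q^\theta}.$$
Hence $\sqrt{q^\theta}\le\sqrt{q_t}+\mu m/2$. As $\mu\le1$, we conclude that $m^2\le C\big(q_t+D_t/(\mu t)\big)$.

Finally, $\langle X_t-X^*,v\rangle=-q_t$. Taylor's theorem gives $D_{t+1}\le D_t-\mu q_t+\mu^2m^2/2$, and the lemma follows. ∎

### C.4 Proof of Lemma 5

By Lemma 9, $|\xi|=O(t^{1/10})$. The diagonal entries of $G=-\log X$ are $O(t^{1/10})$ in the block $P$ and $O(t)$ in the block $Q$. Positivity of $G$ gives $|Y_{\rm off}|=O(t^{11/20})$. Since $\eta=Y_{\rm off}-Y^\circ_{\rm off}$, we get $w_t=O(t^{13/20})$.

Because $PY^\circ P=0$, for large $t$ we have
$$Y^\circ-\mu tQ\preceq O(1/t)\,P-\tfrac12\mu t\,Q .$$
Monotonicity of $\operatorname{Tr}\exp$ gives $D(Y^\circ-\mu tQ)=O(1/t)$. By convexity of $D$,
$$D_t\le\langle\xi+\eta,X_t-X^*\rangle+O(1/t)=\langle\xi+\eta,X_t\rangle+O(1/t). \tag{9}$$

Next, $GX=-X\log X\succeq0$. Therefore
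$$0\le\langle Q,GX\rangle=\langle QGQ,X\rangle-\tfrac12\langle Y_{\rm off},X\rangle .$$
By Lemma 9, $QGQ\preceq(\mu t+o(t))Q$. By (7),
$$|\langle Y^\circ_{\rm off},X_t\rangle|=O(\sqrt{q_t})\le\tfrac12\mu^2t\,q_t+O(1/t).$$
So for large $t$,
$$\langle\eta,X_t\rangle\le(2+\mu)\,\mu t\,q_t+O(1/t). \tag{10}$$

Finally, (5) with $h=\mu$ reads
$$\langle\xi+\eta,X_t\rangle=\frac{w_{t+1}-w_t}\mu+2\langle\eta,X_t\rangle+\mu\langle UX_t,X_t\rangle .$$
By (7), $\langle UX_t,X_t\rangle\le|UX_t||\Pi_LX_t|\le D_t+q_t$. Insert these bounds and (10) into (9), and use $\mu q_t\le\mu^2t\,q_t$ for large $t$. ∎

## Appendix D. Proofs from Section 4

### D.1 Proof of Lemma 6

Choose $Z\in V_1$ and $Z'\in V_2$ with $\langle Z,\Phi Z'\rangle=1$.

*Small relative entropy confines two coordinates.* For small $\varepsilon>0$, the matrices $\rho^*\pm\varepsilon Z$ are states. Taking $\log\rho^*$ on its support,
$$0\le S(\rho^*\pm\varepsilon Z\|\rho)=S(\rho^*\|\rho)\pm\varepsilon\langle Z,\log\rho^*-\log\rho\rangle+O(\varepsilon^2),$$
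where the error does not depend on $\rho$. Since $Z$ is traceless, $\langle Z,\log\rho\rangle=\langle Z,A\rangle$. Take $\varepsilon=\sqrt\delta$ and argue in the same way for Bob. We find a constant $c$ such that, for small $\delta$, the condition $D(Y)\le\delta$ confines
$$\big(\langle Z,A\rangle,\langle Z',B\rangle\big)$$
to a disc of radius $c\sqrt\delta$ with a fixed center.

*These coordinates are canonically conjugate.* Let $\Lambda(Y_0)$ lie in the given open set, and let $\mathcal R$ be the range of $M$. The dynamics are $\dot Y=M\nabla D(Y)-N$. Orbits starting in $Y_0+\mathcal R$ have the form $Y=Y_0-tN+z$, where $z\in\mathcal R$ and
$$\dot z=M\nabla D(Y_0-tN+z).$$
The skew map $M$ is invertible on $\mathcal R$ and vanishes on $\mathcal R^\perp$. So this is a time-dependent Hamiltonian system on $\mathcal R$, for the nondegenerate bracket $\{f,g\}=\langle\nabla f,M\nabla g\rangle$. Its vector field is smooth and bounded, hence complete.

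The linear functions $q_1=\langle(Z,0),z\rangle$ and $p_1=\langle(0,Z'),z\rangle$ have bracket $\langle Z,\Phi Z'\rangle=1$. Extend them to linear canonical coordinates on $\mathcal R$.

*Non-squeezing.* In these coordinates, take a closed ball $\mathcal B$ of radius $a>0$ around $0$, such that $\Lambda(Y_0+\mathcal B)$ lies in the open set. Choose a small $\delta$ with $c\sqrt\delta<a$. If $D(t)\le\delta$ on all orbits from $\mathcal B$, the time-$t$ map would send $\mathcal B$ into a cylinder of radius $c\sqrt\delta$. This contradicts Theorem 1.

Thus the compact sets $\{z(0)\in\mathcal B:D(t)\ge\delta\}$ are nonempty. By (3) they decrease with $t$, so they have a common point. ∎

### D.2 Proof of Lemma 7

By symmetry, assume that $N_2\ne0$. By Lemma 1, $\Phi^\dagger V_1$ is a subspace of $O_2$ of dimension $r^2-1$, and it does not contain $N_2\in O_2$. Hence $r^2\le n^2-s^2$.

Suppose that equality holds. Then $r,s<n$ and
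$$O_2=\Phi^\dagger V_1\oplus\mathbb RN_2=\Phi^\dagger(V_1\oplus\mathbb R\rho^*). \tag{11}$$
Let $W\succeq0$ be supported on $Q_2$, and write $W=\Phi^\dagger Z+cN_2$ with $Z\in V_1$. For small $\varepsilon>0$,
$$N_2+\varepsilon\Phi^\dagger Z=(1-\varepsilon c)N_2+\varepsilon W\succeq0 ,$$
so $Z=0$. Every such $W$ is thus a multiple of $N_2$, which forces $s=n-1$. If $N_1\ne0$, the same argument gives $r=n-1$. But $2(n-1)^2=n^2$ has no integer solution. Therefore $N_1=0$.

By Lemma 1(a), the subspace $\Phi V_2$ contains no state. Separating it from the compact convex set of states gives a matrix $\rho^\circ\succ0$ orthogonal to it. Then $\Phi^\dagger\rho^\circ$ is orthogonal to $V_2$. It is also orthogonal to $\sigma^*$, since $N_1=0$. So it lies in $O_2$.

By (11), $\Phi^\dagger\rho^\circ=\Phi^\dagger Z$ for some $Z$ supported on $P_1$. For small $\varepsilon>0$, the matrix $\rho^*-\varepsilon Z+\varepsilon\rho^\circ$ is positive definite, and its image under $\Phi^\dagger$ is $N_2\succeq0$. After normalization it is an optimal state of rank $n>r$. This contradicts uniqueness. ∎

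### D.3 Proof of Lemma 8

Write $f\approx0$ if $T^{-1}\int_0^Tf\,dt\to0$. By (3), $D$ is bounded and
$$\int_0^\infty\langle N,X\rangle\,dt\le D(0). \tag{12}$$
Consider Alice, and let $G=-\log\rho$. By Lemma 9, the quantities $\xi$, $G+A$ and $G_{jj}$ for $j\le r$ are bounded. All entries of $G$ are $O(t)$, because $\dot A$ is bounded. Put $a_j=(1+G_{jj})\rho_{jj}$.

*Step 1: $a_j\approx0$ for every $j>r$.* If $e_j$ lies in the range of $N_1$, then $\rho_{jj}$ is integrable by (12). Dominated convergence gives $(1+t)\rho_{jj}\approx0$. This settles type I, and the last coordinate of type II.

For type II, it remains to treat the range of $K$. The quantity $\langle F,A\rangle$ is constant, since $F$ is orthogonal to $V_1$, $L_1$ and $N_1$. Moreover,
$$|\langle J,A\rangle|\le2\sqrt{G_{11}G_{nn}}=O(\sqrt t).$$
Hence
$$\langle K,G\rangle=O(\sqrt t). \tag{13}$$

Let $Z=U_1^\dagger(K-J)\in V_2$. Since $K-J\in L_1$,
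$$\frac d{dt}\langle Z,B\rangle=-\langle Z,U_1^\dagger\rho\rangle=-\langle K-J,\rho\rangle .$$
The function $\langle Z,B\rangle$ is bounded, because $\xi$ is. Therefore
$$\int_0^T\langle K,\rho\rangle\,dt\le O(1)+2\int_0^T\sqrt{\rho_{nn}}\,dt=o(\sqrt T). \tag{14}$$
The last estimate follows from (12), by applying Cauchy–Schwarz on $[T_0,T]$ with $T_0$ large. Multiplying (13) and (14) gives $\int_0^Ta_j\,dt=o(T)$ for $r<j<n$.

All these estimates hold for Bob as well.

*Step 2: $\langle Y,X\rangle\approx0$.* Positivity of $G$ and $\rho$ gives
$$(1+|A_{ij}|)\,|\rho_{ij}|=O\big(\sqrt{a_ia_j}\big).$$
If $i>r$ or $j>r$, the time average of the right-hand side tends to zero, by Step 1 and Cauchy–Schwarz. The pairs $Y-\xi$ and $Y^\circ$ lie in $O$, so
$$\langle Y-\xi,X\rangle\approx0,\qquad\langle Y^\circ,X\rangle\approx0 .$$
Also $t\langle N,X\rangle\approx0$ by (12). Lemma 9(a) now gives $\langle\eta,X\rangle\approx0$.

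For both types, $N\eta N=0$ and $P\eta P=0$. Every other entry of $\eta$ differs by $O(1)$ from an entry $-G_{ij}$ for which one of $G_{ii},G_{jj}$ is $O(\sqrt t)$ and the other is $O(t)$. Thus $|\eta|=O(t^{3/4})$, and $w=o(t)$. By (5),
$$\dot w=\langle\xi,X\rangle-\langle\eta,X\rangle .$$
It follows that $\langle\xi,X\rangle\approx0$, and hence $\langle Y,X\rangle\approx0$.

*Step 3: conclusion.* Since $\langle X^*,Y\rangle=0$,
$$\langle Y,X\rangle=\langle X-X^*,\log X\rangle=D+\log r+\log s-S(\rho)-S(\sigma).$$
A state supported on $P_1$ has entropy at most $\log r$, and one supported on $P_2$ has entropy at most $\log s$. By continuity and compactness, for every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that
$$S(\rho)+S(\sigma)\le\log r+\log s+\varepsilon+c_\varepsilon\langle Q,X\rangle$$
for all pairs of states. Consequently,
$$D\le\langle Y,X\rangle+\varepsilon+c_\varepsilon\langle Q,X\rangle .$$
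Step 1 gives $\langle Q,X\rangle\approx0$, and $\varepsilon$ is arbitrary, so $D\approx0$. Since $D$ is nonnegative and non-increasing, $D(t)\to0$. ∎
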